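# ALMOST SURE CONVERGENCE OF A RANDOMIZED MESH ADAPTIVE DIRECT SEARCH TO NONSMOOTH SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order theory of mesh adaptive direct search (MADS) covers functions with Lipschitz gradients and assumes that the refining directions are dense. We ask whether drawing new random directions at every iteration can replace this assumption, and show that it cannot. We construct a function on the plane that has a Lipschitz gradient and is strongly concave in its first variable, so that no point is second-order stationary. Nevertheless, MADS with independent random orthogonal frames converges on it with probability one, from every starting point. The instance has no search step, doubles and halves its poll size, polls completely or in the order drawn, and uses a mesh sufficiently fine relative to the poll size. With the usual mesh, the probability of convergence tends to one as the starting point and initial poll size tend to zero. We also give a deterministic instance in $\mathbb R^n$, with at most $2n+1$ poll points per iteration, for which the generalized Hessian contains a positive semidefinite matrix at every interior limit of a refining subsequence.

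**Key words.** mesh adaptive direct search, random polling, saddle points, generalized Hessian, second-order optimality conditions

## 1. Introduction

We study mesh adaptive direct search (MADS) algorithms [4] for the problem
$$\min_{x\in\Omega} f(x), \tag{1.1}$$
where $\Omega\subseteq\mathbb R^n$ and $f$ is $C^{1,1}$, meaning that its gradient is locally Lipschitz. Infeasible trial points are rejected. Unless stated otherwise, $\Omega=\mathbb R^n$.

Abramson and Audet [1] analyze the second-order behavior of MADS through the generalized Hessian of [12]. Their key hypothesis is that the directions polled at *unsuccessful* iterations are asymptotically dense. The instances LTMADS [4] and OrthoMADS [2] pursue this by tying directions to mesh sizes. A simpler policy is to draw a new orthogonal frame at every iteration. The poll directions are then dense almost surely, and nondegenerate saddle points of $C^2$ functions are avoided (Proposition 3.2). Does this policy also yield the second-order condition of [1] for $C^{1,1}$ functions?

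Our main result, Theorem 4.1, says that it can fail with probability one from every starting point. This happens on an unconstrained problem in the plane with one fixed direction of uniformly negative curvature. Each frame is an orthogonal positive basis, and the first-order theory remains intact.

The closest negative results that we know are of a different kind. Pattern search converges to a saddle in [1, Section 5.2], but with finitely many directions and a tailored starting point. Huang and Zhang [13] study failures of first-order convergence in probabilistic direct search. Nonsmooth saddles can attract gradient and stochastic subgradient methods from open sets [8, 15], and Guan and So [11] study the hardness of deterministic second-order optimization of $C^{1,1}$ functions. In our example, the algorithm is randomized and keeps finding and following the direction of negative curvature, yet it still converges.

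On the positive side, second-order guarantees for direct and random search on twice differentiable functions appear in [10, 16], and the analysis of [1] is adapted to stochastic objectives in [9]. For $C^{1,1}$ functions, Lei et al. [14] reach approximate second-order points by estimating smoothed Hessians from growing samples. The covering step of [3] gives local minimizers by densely sampling a ball of fixed radius. Our second result, Theorem 4.6, uses only comparisons among at most $2n+1$ poll points within the usual shrinking poll radius. At interior points, its conclusion is strictly stronger than the condition of [1].

Section 2 defines the random instance, and Section 3 collects background. Section 4 contains the two theorems. Section 5 relates them to dense refining directions through examples, and Section 6 concludes.

**Notation.** The vectors $e_i$ are the coordinate directions, $\mathbf 1=(1,1)$, and $B_r(x)$ is an open Euclidean ball. The *height* of a point in the plane is its second coordinate. We write $\mathcal F_k$ for the history before the $k$th frame is drawn.

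## 2. Mesh Adaptive Direct Search

All instances below have an empty SEARCH step. Iteration $k$ has an incumbent $x_k$, a mesh size $\Delta_k^m$ and a poll size $\Delta_k^p\ge\Delta_k^m$. The POLL step examines a *frame*: finitely many points of $x_k+\Delta_k^m\mathbb Z^n$ within distance $\Delta_k^p$ of $x_k$, whose displacements positively span $\mathbb R^n$. The iteration *succeeds* if one of them has a lower value than $x_k$, and *fails* otherwise.

A *refining subsequence* consists of incumbents of failed iterations whose poll sizes tend to zero. Limits of normalized feasible poll directions along a convergent refining subsequence are *refining directions*.

The following planar instance is modeled on the orthogonal frames and update rule of [2, 5].

**THE RANDOM INSTANCE**

- INITIALIZATION: Choose $x_0\in\mathbb R^2$, a power of two $\Delta_0^p$, and $\mu\in(0,1]$. Throughout, $\Delta_k^m=\mu\min\{\Delta_k^p,(\Delta_k^p)^2\}$ and $\mu_k=\Delta_k^m/\Delta_k^p$.
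- FRAME: Draw $\phi_k$ uniformly in $[0,2\pi)$, independently of the past. Round the entries of $(\cos\phi_k,\sin\phi_k)$ toward zero to multiples of $\mu_k$, and call the result $g_k$. If $\mu_k>1/8$, take $g_k=\mu_ke_1$ instead. Let $G_k$ consist of the four quarter-turns of $g_k$. The frame is $x_k+\Delta_k^pG_k$.
- UPDATE: On success, move to an improving poll point that is no worse than $x_k+\Delta_k^pg_k$, and double the poll size. On failure, halve the poll size.

The update covers complete polling, and opportunistic polling that begins with $g_k$. The usual mesh corresponds to $\mu=1$.

When $\mu_k\le1/8$, the set $G_k$ is symmetric, its elements have norm between $1/2$ and $1$, and one of them has height at least $1/2$. Moreover, there is an absolute constant $C$ such that every $\mathcal F_k$-measurable interval $I$ satisfies
$$\mathbb P(d_2\in I\text{ for some }d\in G_k\mid\mathcal F_k)\le C\sqrt{|I|+\mu_k}. \tag{2.1}$$
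Indeed, $\sin\phi_k$ has density $1/(\pi\sqrt{1-t^2})$.

## 3. Background on Second-Order Stationarity

Let $f$ be $C^{1,1}$ near $x$. A *limiting Hessian* at $x$ is a limit of Hessians taken at points of twice differentiability converging to $x$. The *generalized Hessian* $\partial^2f(x)$ is the convex hull of these limits. By [12], an interior local minimizer satisfies
$$\nabla f(x)=0,\qquad \max_{A\in\partial^2f(x)}v^TAv\ge0\quad\text{for every }v. \tag{3.1}$$

At interior points, this is the condition studied in [1]. A failed poll with a symmetric frame gives a nonnegative second difference along each poll direction. Taylor's formula [12] then gives the inequality in (3.1) for each refining direction.

We will need Jensen's lemma [7, Lemma A.3] in the following form.

**LEMMA 3.1.** *Let $g$ be $C^{1,1}$ near a strict local minimizer $y$. Every neighborhood of $y$ contains a set of positive measure of points, each of which locally minimizes $g$ plus some linear function. Hence, by Rademacher's theorem, it contains a point where $\nabla^2g$ exists and is positive semidefinite.*

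The next elementary observation explains why random frames might be expected to suffice.

**PROPOSITION 3.2.** *Let $f$ be $C^2$ near a stationary point $\hat x$ whose Hessian is nonsingular and has a negative eigenvalue. The random instance converges to $\hat x$ with probability zero.*

*Proof.* Convergence forces $\Delta_k^p\to0$, and hence infinitely many failures. At these failures $\nabla f(x_k)=O(\Delta_k^p)$, so $f(x_k)-f(\hat x)=O((\Delta_k^p)^2)$.

Consider second differences along directions close to an eigenvector with negative eigenvalue. They give $c,p>0$ such that, near $\hat x$ and for small poll sizes, the first poll point lowers $f$ by at least $c(\Delta_k^p)^2$ with conditional probability at least $p$. A fixed number of such successes directly after a failure brings the value below $f(\hat x)$. By the conditional Borel–Cantelli lemma, this occurs almost surely on the event of convergence, contradicting monotonicity. ∎

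## 4. New Second-Order Results

**THEOREM 4.1.** *There exist $\mu_*>0$ and a function $f:\mathbb R^2\to\mathbb R$ with globally Lipschitz gradient such that*
$$e_1^TAe_1\le-1\qquad\text{for all }x\in\mathbb R^2\text{ and }A\in\partial^2f(x), \tag{4.1}$$
*and the following holds. Let $E$ be the event that the random instance has $\Delta_k^p\to0$ and that its iterates converge to a zero of $\nabla f$.*

1. *If $\mu\le\mu_*$, then $\mathbb P(E)=1$ for every $x_0$ and $\Delta_0^p$.*
2. *For every $\mu\in(0,1]$, we have $\mathbb P(E)\to1$ as $(x_0,\Delta_0^p)\to(0,0)$.*

The function consists of narrow horizontal valleys, each descending in both directions from a saddle. Each branch is cut by the wall of a lower valley, whose own saddle lies directly across from the cut. Iterates that leave one saddle therefore fall very close to another. The pattern repeats at all scales, and a fall typically undoes more than one stage of the escape.

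### 4.1. Construction of the Objective Function

Let $\Lambda$ be an integer, always assumed sufficiently large, and set
$$w=\Lambda^{-2},\qquad \rho=\Lambda^{-4},\qquad s=\Lambda^{-48},\qquad \delta=\Lambda^{-54},\qquad \mu_*=w.$$
In Sections 4.1–4.3, the constants denoted by $C$ or implied by $O(\cdot)$ are independent of $\Lambda$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $\psi$ be the convolution of $\min\{t,0\}$ with a fixed even mollifier, rescaled to have support $[-s,s]$. Then $\psi$ is concave, $0\le\psi'\le1$ and $|\psi''|\le C/s$. It differs from $\min\{t,0\}$ by at most $s$, and agrees with it for $|t|\ge s$.

For $z=(a,b)$, define
$$Q(z)=b^2-a^2,\qquad \beta(b)=30-32\,\chi\Big(\frac{b-1}{2w}\Big),$$
$$P_+(z)=\chi(a/R)\,\chi(b/6)\,\psi\big((1-a)\beta(b)-2b\big),\qquad P(z)=P_+(z)+P_+(-z).$$
The last factor of $P_+$ is concave and $30$-Lipschitz in $a$, and it is $O(R)$ on the support of the other factors. Hence $\partial_a^2P_+\le C/R$. We fix an absolute constant $R\ge6$ for which this bound is at most $1/2$. Then the following properties hold.

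- **(P1)** $P$ is supported in $[-R,R]^2$, with $|P|\le C$, $\|\nabla^2P\|\le C/(sw^2)=C\Lambda^{52}$ and $\partial_a^2P\le1$.
- **(P2)** $P_+(a,b)=0$ if $a\le1/2$ and $|b-1|\ge2w$.
- **(P3)** For $\epsilon\in\{-1,0,1\}$ and $\|z-\epsilon\mathbf 1\|_\infty\le w$, we have $(Q+P)(z)=Q(z-\epsilon\mathbf 1)-2|\epsilon|$. In particular, $P$ is affine on these three squares.

For (P2), the argument of $\psi$ is at least $15-12$ when $|b|\le6$. For (P3), use (P2), symmetry, and the identity $P_+=2a-2b-2$ on the square about $\mathbf 1$.

For $j\in\mathbb Z$, let $C_j\subset\rho^{j-1}\mathbb Z$ be the set of finite sums $\sum_{i<j}\epsilon_i\rho^i$ with $\epsilon_i\in\{-1,0,1\}$. A *cell* of layer $j$ is a pair $(j,c)$ with $c\in C_j$. It has a *central child* $(j+1,c)$ and two *side children* $(j+1,c\pm\rho^j)$. Set
$$F(z)=Q(z)+\sum_{j\in\mathbb Z}\sum_{c\in C_j}\rho^{2j}P\Big(\frac{z-c\mathbf 1}{\rho^j}\Big),\qquad f(a,b)=F(a,b/\delta). \tag{4.2}$$
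Let $F_0$ be the sum of $Q$ and the terms belonging to the cell $(0,0)$ and its descendants.

**LEMMA 4.2.** *The gradient of $F$ is Lipschitz with constant $L\le C\Lambda^{52}$, and $f$ satisfies (4.1). For every cell $(j,c)$,*
$$F(c\mathbf 1+\rho^jz)=\mathrm{const}+\rho^{2j}F_0(z)\qquad\text{whenever }\|z\|_\infty\le\Lambda^2. \tag{4.3}$$

*Proof.* The term of $(j,c)$ is supported in the square of half-side $R\rho^j$ about $c\mathbf 1$. Squares in one layer are disjoint. The square of a child lies in that of its parent, in the interior of a region where the parent's term is affine. Thus at most one term has a nonzero Hessian at any point.

On a bounded set, all sufficiently negative layers vanish, and the series converges in $C^1$. Its partial sums are smooth, have Hessians bounded by $C\Lambda^{52}$, and satisfy $\partial_a^2\le-2+1$. The first two assertions follow by passing to the limit.

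Call the square of half-side $\Lambda^2\rho^j=w\rho^{j-1}$ about $c\mathbf 1$ the *window* of $(j,c)$. On this window, the sum of $Q$ and all layers $i<j$ equals $Q(\cdot-c\mathbf 1)$ plus a constant. This holds for $c=0$ because those layers vanish there. It passes from parent to child by (P3), and every cell has an ancestor with $c=0$. Finally, the only terms of layers $i\ge j$ that meet the window belong to $(j,c)$ and its descendants. This proves (4.3). ∎

### 4.2. Two Estimates for Random Frames

Until the last paragraph of Section 4.3, we assume that $\mu_k\le w$ for all $k$. The *state* of the algorithm in the coordinates of a cell $(j,c)$ is
$$z_k=(a_k,b_k)=\rho^{-j}\big((e_1^Tx_k,\ e_2^Tx_k/\delta)-c\mathbf 1\big),\qquad h_k=\frac{\Delta_k^p}{\delta\rho^j}.$$
In these coordinates, the poll points are $z_k+h_k(\delta d_1,d_2)$ with $d\in G_k$.

The *size* of the state is $\max\{|a_k|,|b_k|,h_k\}$. It at most doubles in one iteration. The state is *inside* the cell if its size is at most $\Lambda$, and *deep* in the cell if its size is at most $2\rho\Lambda$. By (4.3), the algorithm compares values of $F_0$ while it is inside.

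**LEMMA 4.3.** *Suppose the state is inside a cell at a stopping time $\sigma$, and let $\tau\le\infty$ be the first later time at which it is not. Then*
$$\mathbb E\Big[\sum_{\sigma\le k<\tau}h_k^2\ \Big|\ \mathcal F_\sigma\Big]\le C\Lambda^2\delta^{-4}.$$

*Proof.* If $|\sin\phi_k|\le\delta^2$, the first poll step $v$ has $|v_1|\ge\delta h_k/2$ and $|v_2|\le2\delta|v_1|$. The Hessian bounds in the proof of Lemma 4.2, together with $L\delta=O(\Lambda^{-2})$, give
$$F_0(z_k+v)+F_0(z_k-v)-2F_0(z_k)\le-v_1^2+2L|v_1v_2|+Lv_2^2\le-\tfrac12v_1^2. \tag{4.4}$$
So one of $\pm v$ lowers $F_0$ by at least $\delta^2h_k^2/16$. By symmetry, the first poll step does so with conditional probability at least $\delta^2/4$. The expected decrease is therefore at least $\delta^4h_k^2/64$. The total decrease up to time $\tau$ is $O(\Lambda^2)$, which proves the claim. ∎

The second estimate concerns iterations that behave as if the objective were a parabola in the height. Given $\nu>0$ and $y\in\mathbb R$, call iteration $k$ *parabolic about $y$* if
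$$|b_k-y|\le20h_k\qquad\text{and}\qquad(b_{k+1}-y)^2\le(b_k-y)^2+\nu h_k^2.$$

**LEMMA 4.4.** *There are absolute constants $\nu,\lambda\in(0,1)$ with the following property. For each $i$ and $y$, with conditional probability at least $1-C\Lambda^{-400}$ given $\mathcal F_i$,*
$$h_k\le\tfrac12\Lambda\,\lambda^{k-i}h_i \tag{4.5}$$
*for every $k>i$ such that iterations $i,\dots,k-1$ are all parabolic about $y$.*

*Proof.* Put $m=200$, $p=5^{-m}/8$ and $u_k=b_k-y$. Call iteration $k$ *regular* if every $d\in G_k$ satisfies $|d_2|\ge\gamma$ and $|d_2+2u_k/h_k|\ge\gamma$. By (2.1), a small absolute constant $\gamma\in(0,1)$ makes its conditional probability at least $1-p$ for large $\Lambda$. Set
$$\nu=\gamma^2/4,\qquad V_k=u_k^2+\nu h_k^2.$$

A regular success changes $u_k^2$ by at least $4\nu h_k^2$ in absolute value. If it is also parabolic, the change is a decrease, so $V_{k+1}\le V_k-\nu h_k^2$. A failure gives $V_{k+1}=V_k-\frac34\nu h_k^2$. Any parabolic iteration gives $V_{k+1}\le V_k+4\nu h_k^2$.

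Let $J_k$ be the indicator that iteration $k$ is parabolic. It vanishes unless $|u_k|\le20h_k$. In that case $t=\nu h_k^2/V_k\in[\nu/401,1]$, and
$$\mathbb E[V_{k+1}^mJ_k\mid\mathcal F_k]\le V_k^m\big[(1-p)(1-\tfrac34t)+p(1+5^mt)\big]\le V_k^m(1-t/2).$$
Define $\lambda$ by $\lambda^{2m}=1-\nu/802$. Then $\lambda^{-2m(k-i)}V_k^mJ_i\cdots J_{k-1}$ is a nonnegative supermartingale.

We may assume $V_i\le401h_i^2$, since otherwise $J_i=0$. A violation of (4.5) makes the supermartingale exceed $(\nu\Lambda^2h_i^2/4)^m$. By the maximal inequality, this has probability at most $(1604/\nu)^m\Lambda^{-400}$. ∎

### 4.3. Convergence to Saddle Points

The central children of the two side children of a cell will be called its *targets*.

**LEMMA 4.5.** *Suppose the state is deep in a cell at a stopping time. With conditional probability at least $3/4$, either it stays inside the cell forever, or it becomes deep in a target before leaving.*

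*Proof.* Restart the clock at the stopping time, and use the coordinates of the cell.

By Lemma 4.3, the expected number of iterations $i$ before leaving with $h_i\ge\delta$ is at most $C\Lambda^2\delta^{-6}=C\Lambda^{326}$. Hence, outside an event of probability $O(\Lambda^{-74})$, the conclusion of Lemma 4.4 holds for all these $i$ and all $y\in\{-1,0,1\}$. We work outside that event.

We follow the iterates through four stages. The bounds for each stage keep the state inside the cell, so there is nothing more to prove if a stage never ends. Put
$$r_1=2\rho\Lambda,\qquad r_2=\Lambda\delta,\qquad r_3=\rho^3\Lambda/10.$$
Three observations will be used.

(a) The inequality $|b_k|\le4h_k+r$ is preserved by a success. It holds after any failure at which $|b_k|\le2h_k+r$.

(b) Suppose that $|a_k|,h_k\le1$ and that $F_0=Q$ on the frame and at its center. Then failure implies $|b_k|\le2h_k+r_2$. Otherwise, a poll step toward height zero lowers $b^2$ by at least $|b_k|h_k/2$, while changing $a^2$ by at most $3\delta h_k$.

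(c) Let $r\ge\delta$ and $h_l<2r$. If all iterations among $l,\dots,k$ with $h\ge r$ are parabolic about $0$, then $h_{k+1}\le\Lambda r$. Otherwise, take the last $i\le k$ with $h_i<2r$. It satisfies $h_i\ge r$, and (4.5) gives a contradiction.

*Stage 1: leaving the center.* Let $T_1$ be the first time that $|a_k|\ge1/4$. We claim that
$$h_k\le\Lambda r_1,\qquad |b_k|\le4h_k+r_1\qquad(k\le T_1).$$
These bounds hold initially. If they hold through $k<T_1$, the frames so far lie in $[-\frac12,\frac12]^2$. On that square $F_0=Q+O(\rho^2)$, and $F_0=Q$ outside $[-R\rho,R\rho]^2$.

If $|b_k|>2h_k+r_1$, the frame avoids the smaller square, and (b) gives success. So (a) propagates the bound on $b_k$. Also,
$$b_{k+1}^2\le b_k^2+3\delta h_k+C\rho^2,$$
so the iteration is parabolic about $0$ whenever $h_k\ge r_1$. Observation (c) propagates the bound on $h_k$.

*Stage 2: following the valley.* Since $F_0$ is even, assume $a_{T_1}>0$. Let $T_2$ be the first later time that $a_k\ge1-s$. We claim that for $T_1\le k\le T_2$,
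$$a_k\ge\tfrac15,\qquad |b_k|\le4h_k+r_2,\qquad h_k\le\begin{cases}\Lambda^2r_1,&k<T_1+\Lambda,\\ \Lambda r_2,&k\ge T_1+\Lambda.\end{cases} \tag{4.6}$$
A run of successes ending at time $k$ moves $a$ by at most $\delta h_k$. Hence there was a last failure before $T_1$, and it occurred where $a\ge1/5$. Observations (b) and (a) give (4.6) at $T_1$. Moreover, $F_0(z_{T_1})\le-1/25$.

Suppose (4.6) holds through $k<T_2$. If $k<T_1+\Lambda$, the frame lies in $[\frac16,\frac12]\times[-\frac12,\frac12]$. Otherwise it lies in $[\frac16,1-\frac s2]\times[-s,s]$, where $30(1-a)-2b\ge s$. In both cases, $F_0=Q$ on the frame and at its center.

Monotonicity now gives $a_{k+1}\ge1/5$, and (a) and (b) give the bound on $b_{k+1}$. The iteration is parabolic about $0$ whenever $h_k\ge r_2$. If $h_l<2r_2$ for some $l\in[T_1,k+1]$, then $h_{k+1}\le\Lambda r_2$ by (c). If not, (4.5) gives
$$h_{k+1}\le\Lambda^2r_1\lambda^{k+1-T_1}.$$
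This suffices because $\lambda^\Lambda$ decays faster than any power of $\Lambda$. So (4.6) holds.

Since $T_2>T_1+\Lambda$, at time $T_2$ we have $|a-1|,|b|,h\le s$ and $F_0=Q$. Consequently,
$$F_0(z_k)\le-1+2s \tag{4.7}$$
from time $T_2$ until the cell is left.

*Stage 3: reaching the end of the valley.* Let $T_3$ be the first time after $T_2$ that $h_k\ge1/16$. We claim that
$$|a_k-1|\le2s+\delta h_k,\qquad |b_k|\le\sqrt{6s}+h_k\qquad(T_2\le k\le T_3). \tag{4.8}$$
These bounds hold at $T_2$ and are preserved by successes. Consider a failure at $k<T_3$. Its frame lies in the rectangle $|a-1|\le3s$, $|b|\le1/2$. There, with $\theta=30(1-a)-2b$,
$$F_0=Q+\psi(\theta),\qquad \partial_bF_0=2b-2\psi'(\theta),\qquad|\partial_aF_0|\le C.$$

At points with $\theta\le-s$, we have $\partial_bF_0\le-1$. At points with $a\ge1+s$ and $\theta>-s$, we have $\partial_bF_0\le2b\le-29s$. Thus, if $\theta(z_k)\le-s$ or $a_k\ge1+s$, then $\partial_bF_0\le-s$ on the vertical segment above $z_k$ in the rectangle. A poll direction with $d_2\ge1/2$ would then change $F_0$ by at most $-sh_k/2+C\delta h_k<0$.

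Failure therefore requires $\theta(z_k)>-s$ and $a_k<1+s$. By (4.7), it follows that $b_k^2-a_k^2\le-1+3s$. Hence $a_k\ge1-2s$ and $b_k^2\le6s$, which proves (4.8).

*Stage 4: falling onto the next saddle.* Write $u=b-1$. At time $T_3$ we have $1/16\le h<1/8$ and $|b|\le1/4$, so $|u|\le20h$. Let $Z$ be the union of the five horizontal strips
$$|u-u_0|\le2w|u_0|,\qquad u_0\in\{-2,\ \pm\rho,\ \pm\rho^2\}.$$

Consider $z\notin Z$ with $|a-1|\le3s$ and $|b|\le2\Lambda$. By (P2) and the locations of the supports, $P_+(-z)$ and all terms of layers $1$ and $2$ vanish at $z$. The remaining layers contribute $O(\rho^6)$, and they vanish unless $|u|\le R\rho$. Apart from that contribution,
$$F_0(z)=b^2-1-2\chi(b/6)\max\{b,0\}+O(s).$$
If $F_0(z)\le-1+2s$, this forces $-C\sqrt s\le b\le3$. Since $\sqrt s=\rho^6$, we obtain
$$F_0(z)=u^2-2+O(\rho^6)\quad\text{if }\ 0\le b\le3\ \text{ or }\ F_0(z)\le-1+2s. \tag{4.9}$$

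Choose an integer $N=O(\log\Lambda)$ with $\Lambda\lambda^N\le r_3$. When $|u_k|\le20h_k$, a strip can contain a poll point only if $|u_0|\le22h_k$. Its width is then at most $88wh_k$. By (2.1), the probability that some $k\in[T_3,T_3+N)$ has both $|u_k|\le20h_k$ and a poll point in $Z$ is
$$O(N\sqrt w)=O(\Lambda^{-1}\log\Lambda).$$
We discard this event as well.

Let $T_4$ be the smaller of $T_3+N$ and the first time after $T_3$ that $h_k\le r_3$. We show by induction that $|u_k|\le20h_k$ and $h_k\le\Lambda$ through $T_4$.

While these bounds hold, the total horizontal movement is at most $N\delta\Lambda=o(s)$. So the frames satisfy $|a-1|\le3s$, and (4.9) applies to the iterates. Because $\rho^6=o(r_3^2)$, each iteration $k\in[T_3,T_4)$ is parabolic about $1$. Then (4.5) gives
$$h_{k+1}\le\Lambda\lambda^{k+1-T_3}.$$
If $|u_k|\ge2h_k$, a poll step toward height $1$ lands at a height in $[0,3]$ and lowers $u^2$ by at least $h_k^2$. The iteration then succeeds, by (4.9). Thus both successes and failures preserve $|u|\le20h$, and the induction is complete.

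By the choice of $N$, we have $h_{T_4}\le r_3$. At that time,
$$\max\{|a-1|,|b-1|,h\}\le20r_3=\rho^2\cdot2\rho\Lambda,$$
so the state is deep in a target. The two discarded events have total probability below $1/4$ for large $\Lambda$. ∎

*Proof of Theorem 4.1.* We first establish the following bound.

> (4.10) If the state is deep in a cell at a stopping time, its conditional probability of ever leaving that cell is at most $1/2$.

The argument is the usual one for extinction of a branching process. We prove the bound for leaving within $M$ iterations by induction on $M$, simultaneously for all cells and stopping times. The case $M=0$ is trivial.

Since the size at most doubles, a state that has just left a central child is deep in its parent. By Lemma 4.5, except on an event of probability at most $1/4$, a run that leaves the cell first becomes deep in a target. This takes at least one iteration. The run must then leave the target, at which moment it is deep in a side child. It must next leave that side child. Applying the induction hypothesis twice bounds the total probability by
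$$\tfrac14+\tfrac12\cdot\tfrac12=\tfrac12.$$
This proves (4.10).

Any initial state is deep in $(j,0)$ for some $j\in\mathbb Z$. By (4.10), it leaves $(j-i,0)$ with probability at most $2^{-i-1}$. Almost surely, then, it stays inside some such cell forever. The iterates are therefore bounded, and Lemma 4.3 gives $\Delta_k^p\to0$ almost surely.

In particular, there are infinitely many failures. The frames are orthogonal positive bases and $\nabla f$ is Lipschitz, so $\nabla f(x_k)\to0$ along the failures. Every later iterate $x_k$ is within $\Delta_k^p$ of the most recent failed incumbent. Hence $\nabla f(x_k)\to0$ along the whole sequence.

Let $f^*=\lim f(x_k)$. By concavity, each limit point maximizes $f$ on its horizontal line, with value $f^*$. Suppose the heights of the iterates do not converge. Their increments tend to zero, so their limit points fill an open interval $I$. Then $f\le f^*$ on $\mathbb R\times I$. Once an iterate enters this strip, no further success is possible, a contradiction. Thus the heights converge, and strict concavity on horizontal lines leaves only one limit point. This proves part 1.

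For part 2, fix $j$ so large that $\mu_k\le w$ whenever the state is inside $(j,0)$. Replacing $\mu_k$ by $\min\{\mu_k,w\}$ does not change the run until it leaves this cell, and the preceding proof applies to the modified run. For any $i$, all sufficiently small $(x_0,\Delta_0^p)$ are deep in $(j+i,0)$. For these initial data, $\mathbb P(E)\ge1-2^{-i-1}$. ∎

### 4.4. An Instance That Avoids Nonsmooth Saddle Points

In the random instance, all poll steps of an iteration have the same length. MADS also allows steps of very different lengths in one frame, and we now exploit this freedom. Fix a sequence $v_1,v_2,\dots$ that is dense in the closed unit ball of $\mathbb R^n$.

**THE SWEEPING INSTANCE**

- PARAMETERS: Let $\Delta_k^m=4^{-\ell_k}$ and $\Delta_k^p=2^{-\ell_k}$, with $\ell_0=0$. Set $\ell_{k+1}=\ell_k+1$ after a failure, and $\ell_{k+1}=\max\{\ell_k-1,0\}$ after a success.
- CYCLES: Group the iterations into consecutive cycles. A cycle beginning at iteration $k$ has *anchor* $y=x_k$, *level* $\ell=\ell_k$ and radius $r=3^{-\ell}$. It lasts $2N+1$ iterations, where $N=\lfloor\sqrt\ell\rfloor$.
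- FRAME: Always poll $x_k\pm\Delta_k^me_j$ for $j=1,\dots,n$. In the $i$th iteration of a cycle, for $1\le i\le N$, also poll a point of $x_k+\Delta_k^m\mathbb Z^n$ nearest to $y+rv_i$, provided its distance from $x_k$ lies in $(0,\Delta_k^p]$.
- UPDATE: On success, move to a best poll point.

**THEOREM 4.6.** *Let $\hat x\in\operatorname{int}(\Omega)$ be the limit of a refining subsequence of the sweeping instance, and let $f$ be $C^{1,1}$ near $\hat x$. Then $\nabla f(\hat x)=0$, and some limiting Hessian at $\hat x$ is positive semidefinite.*

*Proof.* Failure of the coordinate steps gives $\nabla f(\hat x)=0$. Suppose that no limiting Hessian is positive semidefinite. Then there are $c>0$ and an open ball $U\subset\Omega$ about $\hat x$ on which $\nabla f$ is $\kappa$-Lipschitz and every existing Hessian has an eigenvalue at most $-3c$. In particular, $\kappa\ge3c$.

For any $y$, the function $f+c\|\cdot-y\|^2$ has no local minimizer $y'\in U$. Otherwise, we could add $\frac c4\|\cdot-y'\|^2$ and contradict Lemma 3.1. Its minimum over a closed ball $B\subset U$ of center $y$ and radius $r$ is thus attained on the boundary. Writing $f_B=\min_Bf$, we obtain
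$$f(x)-f_B\ge c\,(r^2-\|x-y\|^2)\qquad(x\in B). \tag{4.11}$$

Consider a cycle with anchor $y\in B_\varepsilon(\hat x)$, where $B_{2\varepsilon}(\hat x)\subset U$. All estimates below are uniform in $y$ as $\ell\to\infty$. The mesh sizes in the cycle sum to at most $(2N+1)4^{-\ell+2N+1}=o(r)$. Hence all trial points lie within $o(r)$ of $B$. Since $r=o(2^{-\ell-N})$, no extra poll point is omitted for being too distant.

Put $H=\|\nabla f(y)\|+r$, so that $f$ is $O(H)$-Lipschitz on $B_{2r}(y)$. Let $\bar x$ be the incumbent after the first $N$ iterations, and let $\bar y$ be its projection onto $B$. The density of the $v_i$ gives
$$\max\{f(\bar x),f(\bar y)\}\le f_B+o(rH).$$
On the other hand, for some constant $c_1>0$,
$$f(y)-f_B\ge\max\{cr^2,\ r\|\nabla f(y)\|-\kappa r^2/2\}\ge2c_1rH.$$
So the cycle lowers $f$ by at least $c_1r^2$ when $\ell$ is large.

We next show that $\|\nabla f(\bar y)\|\ge c_2r$ for some constant $c_2>0$. We may assume $\|\nabla f(\bar y)\|\le r$, in which case $H=O(r)$. Apply (4.11) at $\bar y+t(y-\bar y)$ with $t=c/\kappa$. This gives
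$$ctr^2\le o(r^2)+tr\|\nabla f(\bar y)\|+\tfrac12\kappa t^2r^2,$$
so $\|\nabla f(\bar y)\|\ge cr/2-o(r)$.

The last $N+1$ iterations take place within $o(r)$ of $\bar y$, with mesh sizes $o(r)$. All of them therefore succeed. Consequently, there is an $\ell_*$ such that every cycle with anchor in $B_\varepsilon(\hat x)$ and level $\ell\ge\ell_*$ has three properties:

- It lowers $f$ by at least $c_19^{-\ell}$.
- It moves the anchor by at most $2\cdot3^{-\ell}$.
- The next cycle has level in $[\ell/2,\ell-1]$.

Enlarge $\ell_*$ so that $\sum_{\ell\ge\ell_*}2\cdot3^{-\ell}<\varepsilon/2$.

The cycles containing the refining subsequence have levels tending to infinity and anchors tending to $\hat x$. From any sufficiently late one, the levels decrease strictly and the anchors stay in $B_\varepsilon(\hat x)$ until the level falls below $\ell_*$. The last cycle before this has level at most $2\ell_*$, so it lowers $f$ by at least $c_19^{-2\ell_*}$. This fixed decrease occurs infinitely often, contradicting $f(x_k)\ge f(\hat x)$. ∎

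## 5. Examples

### 5.1. An example where the poll directions are dense but the refining directions are not

Run the random instance with $\mu\le\mu_*$ on the function (4.2). Almost surely $\mu_k\to0$, so the normalized poll directions are dense in the circle. By (4.4), however, every iteration with a poll direction sufficiently close to $e_1$ succeeds. No such direction is refining, so Theorem 4.1 does not contradict [1].

The function is unbounded below, but the phenomenon persists on the box $\Omega=[-M,M]^2$, where minimizers exist. The trial points of the unconstrained run are almost surely bounded. Hence, for fixed initial data, the probability of converging to an interior point that violates (3.1) tends to one as $M\to\infty$. By Theorem 4.6, every limit of a refining subsequence of the sweeping instance lies on the boundary of this box.

### 5.2. An example where dense refining directions give no positive semidefinite matrix

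Let $n\ge2$, and let $S$ be the set of poll points that OrthoMADS [2] generates from $x_0=0$ if every iteration fails. Its frames are symmetric, and its normalized directions are dense. Its step lengths are comparable to a geometric sequence, so each shell $\{r\le\|p\|\le2r\}$ contains at most $M$ points of $S$, for some fixed $M$.

Let $\Gamma(x)=-\log\|x\|$ if $n=2$, and $\Gamma(x)=\|x\|^{2-n}$ otherwise. Take a smooth cutoff $\xi\ge0$ that is supported in $B_{1/2}(0)$ and equals $1$ on $B_{1/4}(0)$. Given $\varepsilon>0$, choose $T\ge1/\varepsilon$ exceeding the value of $\Gamma$ at radius $1/4$. Let $\eta$ be smooth, concave and nondecreasing, equal to the identity up to $T$ and constant beyond $T+1$.

Then $\varphi=\varepsilon\,\xi\cdot(\eta\circ\Gamma)$ extends smoothly to the origin, with $\varphi\ge0$ and $\varphi(0)\ge1$. Since $\Gamma$ is harmonic, $\operatorname{tr}\nabla^2\varphi\le0$ on $B_{1/4}(0)$. Elsewhere, the trace is at most $C\varepsilon$, with $C$ independent of $T$. Define
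$$f(x)=-\|x\|^2+\sum_{p\in S}\|p\|^2\,\varphi\Big(\frac{x-p}{\|p\|}\Big).$$

At any $x\ne0$, only terms with $\frac23\|x\|\le\|p\|\le2\|x\|$ contribute, and there are at most $2M$ of them. So $f$ is $C^{1,1}$. For small $\varepsilon$, away from the origin,
$$\operatorname{tr}\nabla^2f\le-2n+2MC\varepsilon\le-1.$$
If the Hessian exists at the origin, the divergence theorem gives the same bound there. Thus every matrix in $\partial^2f(0)$ has negative trace.

Yet $f(p)\ge0=f(0)$ for all $p\in S$, so OrthoMADS never moves. Its refining directions are dense, and (3.1) holds at the origin. The conclusion of Theorem 4.6 is therefore strictly stronger than (3.1).

## 6. Concluding Remarks

For $C^{1,1}$ functions, density of the refining directions cannot be replaced by independent uniform sampling of the poll directions. On the function of Theorem 4.1, leaving one saddle usually places the iterates much closer to another. Combining short coordinate steps with one longer step removes this behavior at interior points, and produces a single matrix that is nonnegative in all directions.

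The constants in our construction are extremely large, and we make no claim about how often such traps occur in practice. The proof does not cover search steps or arbitrary reordering of the poll. We also do not know whether LTMADS almost surely attains the stronger conclusion of Theorem 4.6.

Among the tools used here, the potential in Lemma 4.4 adapts the standard combination of an objective value and a squared step size used, for instance, in [6].
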